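# Oblivious Equilibrium: Worst-Case Limits on Improving the Approximation and Its Error Bound by Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove worst-case limits on improving oblivious equilibrium, and the error bound that Weintraub, Benkard and Van Roy gave for it, by methods that access the profit function through evaluations. Let $H$ be the effective horizon and fix $0<\delta\le1/2$. For large $H$, and any number of agents above a polynomial in $H$, we construct light-tailed games with two properties. First, every valid error bound that uses at most $2^{\delta H/10}$ evaluations reports at least $1-\delta$ times the original bound on some game whose true error is zero. Second, every symmetric Markov strategy computed with that many evaluations per decision retains, on some game, a fraction $1-\delta$ of the positive error of oblivious equilibrium. Errors are measured from the oblivious long-run distribution. For the error at the worst individual state of a finite-state game, we show that the best overestimation factor attainable with $Q$ evaluations is $H/\log Q$, up to a logarithmic factor and an additive tolerance, for $Q$ ranging from polynomial to exponential in $H$.

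## 1 Introduction

This paper concerns stochastic dynamic games in which many agents invest to improve their states and interact through their profits. Weintraub, Benkard and Van Roy [1] proposed to approximate Markov perfect equilibria of such games by *oblivious equilibria*, in which agents respond only to the long-run distribution of their rivals. They proved that, under a light-tail condition and smoothness, the gain from deviating vanishes as the number of agents grows. They also bounded this gain by a quantity that is easy to simulate. In their experiments the bound was up to 10 to 20 times the true gain.

Suppose an analyst has computed an oblivious equilibrium of an industry and finds the bound too large. She can simulate more, either to certify a smaller error or to find a better strategy. There seems to be ample room for both. The bound credits a deviating firm with the most favorable state in every period, whether or not the firm can reach it, and the oblivious strategy discards all current information about rivals.

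We show that in the worst case she cannot gain even one percent on either count without a number of profit evaluations exponential in the horizon. This holds although the rivals move independently, only polynomially many individual states are needed, and the oblivious equilibrium is essentially unique and is given to her. The results require no complexity assumption. We then study the error at the worst individual state, for which a guarantee relative to the true value is possible, and give nearly matching upper and lower bounds on its cost.

Later work extended the approximation theorem [2, 4], refined the bounds [3], and introduced strategies that track dominant firms or moments [5, 6]. The closest lower bounds we know are those of Yardim, Goldman and He [7]. They show that the mean field strategy can have large error when transitions depend on the population, and that computing it can be PPAD-complete. Neither difficulty is present here, and our bounds apply to methods that go beyond the mean field strategy.

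Classical lower bounds for planning let the decision maker steer among exponentially many states [8] or alter the law of the noise [9]. An agent facing oblivious rivals does neither. Indeed, for optimal stopping against an uncontrolled process, any fixed accuracy costs only polynomially many simulations in the horizon [10].

We borrow the sum-check protocol [11] and the query lower bound for polynomial summation [12, 13]. The use of proof systems to show hardness of stochastic optimization goes back to [14]. Our contribution is to make the sampling fluctuations of an anonymous industry act as the verifier, within the scalar investment model of [1]. The construction loses almost nothing against the bound of [1], and it withstands changes in the rivals' strategy.

## 2 The Game and Its Oblivious Equilibria

In this section we recall the model of [1] and define what a simulation method may do.

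There are $m+1$ agents with states in $\{0,1,\dots,N\}$. The case $N=\infty$ is that of [1], and we also allow finite $N$. An agent at $x_t$ who invests $\mu_t\ge0$ pays $\mu_t$ and moves to $x_t+w(\mu_t,\zeta_{t+1})$, truncated to the state space. The function $w$ is nondecreasing in investment. Shocks are i.i.d. across agents and periods, and $\mathcal F_t$ is generated by the initial states and all shocks up to time $t$.

An agent earns $\pi(x_t,f_t)$, where $f_t$ is the empirical distribution of its $m$ rivals. Profit is positive and increasing in $x$, and as in [1] it may depend on $m$. The discount factor is $\beta$, and $H=1/(1-\beta)$.

A strategy maps $(x,f)$ to an investment. Let $V(x,f|\mu',\mu)$ be the expected discounted net profit from using $\mu'$ when all rivals use $\mu$. The gain from deviating is
$$\Delta(x,f|\mu)=\sup_{\mu'}V(x,f|\mu',\mu)-V(x,f|\mu,\mu).$$
The deviator faces a Markov decision problem, so the supremum is unchanged if we allow all $\mathcal F_t$-adapted investments.

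An *oblivious equilibrium* (OE) consists of a strategy $\tilde\mu(x)$ and an invariant distribution $\tilde f$ of the chain it induces, such that $\tilde\mu$ is optimal from every state when the profit is $\pi(\cdot,\tilde f)$. We write $\tilde V$ for the value of that problem. Unless stated otherwise, all initial states are drawn independently from $\tilde f$. The *error* of a strategy is
$$\operatorname{err}(\mu)=E[\Delta(x_0,f_0|\mu)].$$
Theorem 5.1 of [1], averaged over $x_0$, states that $\operatorname{err}(\tilde\mu)\le B$, where
$$(2.1)\qquad B=H\,E\Big[\max_x\big(\pi(x,f_0)-\pi(x,\tilde f)\big)\Big]+H\,E\big[\pi(x_0,\tilde f)-\pi(x_0,f_0)\big].$$

**Definition 2.1.** *A procedure of cost $Q$ is a randomized algorithm that knows $\tilde\mu$, $\tilde f$ and every primitive except $\pi$, and that evaluates $\pi$ at no more than $Q$ adaptively chosen points $(x,f)$.*

All other computation is free, including simulation of the agents' states. The definition covers nested simulation, regression on sampled profits, and simulated information relaxation bounds [15].

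## 3 Limits on Error Bounds and Strategies

In this section we state the main results. They concern one family of games, which we describe first.

**Theorem 3.1.** *Fix $\delta\in(0,1/2]$. Let $H$ be sufficiently large in terms of $\delta$, and let $m\ge(4H)^{12}$. There is an integer $M=O(H^{19})$ such that, for each $N$ with $M\le N\le\infty$, there is a finite family of games $\mathcal G_0\cup\mathcal G_1$ that differ only in $\pi$ and have the following properties.*

1. *Profit is at least $1$, strictly increasing in $x$, and smooth in $f$, with all first partial derivatives at most $1$ in absolute value.*
2. *The games share an OE $(\tilde\mu,\tilde f)$. Every OE has distribution $\tilde f$ and agrees with $\tilde\mu$ on its support. The distribution $\tilde f$ is supported below $M$ and does not depend on $m$.*
3. *The games share the value of $B$, and $(6H)^{-9}m^{-1/2}\le B\le m^{-1/2}$.*
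4. *In $\mathcal G_0$ we have $\operatorname{err}(\tilde\mu)=0$. In $\mathcal G_1$ we have $\operatorname{err}(\tilde\mu)\ge(1-\delta)B$.*

By the first two properties, the semi-elasticities of profit are at most $1$ and the tail of $\tilde f$ is empty. The light-tail condition (Assumption 4.1 of [1]) therefore holds uniformly in $m$. The last property says that (2.1) is nearly exact in $\mathcal G_1$, while in $\mathcal G_0$ the OE is an exact Nash equilibrium from its long-run distribution. A tractable bound cannot take advantage of the second fact.

**Theorem 3.2.** *The family can be chosen so that the following holds. Suppose a procedure of cost $2^{\delta H/10}$ outputs $U$, and $U\ge\operatorname{err}(\tilde\mu)$ with probability at least $1-\alpha$ in every game of the family. Then in some game with $\operatorname{err}(\tilde\mu)=0$, it outputs $U\ge(1-\delta)B$ with probability at least $1-\alpha$.*

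We turn to better strategies. A *strategy procedure of cost $Q$* receives $(x,f)$ and a random seed that is common to all agents and periods. It returns an investment after at most $Q$ evaluations, and this budget is renewed at every decision. For each game and seed, it defines a symmetric Markov strategy $\mu$.

**Theorem 3.3.** *For the same family and every strategy procedure of cost $2^{\delta H/10}$, there is a game in $\mathcal G_1$ in which, on average over the seed,*
$$\operatorname{err}(\mu)\ \ge\ (1-\delta)B\ \ge\ (1-\delta)\operatorname{err}(\tilde\mu)>0.$$

For example, take $H=(\log m)^2$. In these games OE has error at most $m^{-1/2}$. No strategy procedure of cost polynomial in $m$ can guarantee an error of smaller order than $m^{-1/2}(\log m)^{-18}$.

## 4 A Family of Games

In this section we construct the family. An agent's state encodes a point on a *track*, which moves on its own, and a *position*, which the agent chooses. The rivals' track points generate random numbers and store them for a while. By changing position, an agent can try to prove a statement about a polynomial hidden in the profit function, and it is paid if the proof succeeds.

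Fix an even integer $L$ with $4\le L\le\delta H/8$, and a prime $p$ with $16L/\delta\le p\le32L/\delta$. Then $32L\le p\le4H$ and $m\ge p^{12}$. Let $\mathbb F=\{0,\dots,p-1\}$ be the field with $p$ elements.

### 4.1 Random Numbers from the Industry State

The track consists of a *hub*, an *idle* point, and the points $(k,c)$ with $0\le k\le L+1$ and $c\in\mathbb F$. Shocks are uniform on $\{0,\dots,p\}$, and the transitions are as follows.

- The hub leads to $(0,\zeta)$ if $\zeta<p$, and to the idle point if $\zeta=p$.
- The point $(k,c)$ leads to $(k+1,c)$ for $k\le L$.
- The points $(L+1,c)$ and the idle point lead to the hub.

This chain is irreducible. It has cycles of lengths $2$ and $L+3$, so it is aperiodic. Each point other than the hub has stationary probability $\theta=1/((L+3)p+2)\ge p^{-2}$.

Until Section 4.3, suppose that the rivals move independently on the track, starting from its stationary law. Let $z_k(c)$ be the fraction of rivals at $(k,c)$. Fix a smooth function $\phi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and satisfies $|\phi'|\le2$. For $z\in\mathbb R^{\mathbb F}$ define
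$$\phi_c(z)=\prod_{c'\ne c}\phi\big(p^6\sqrt m\,(z(c)-z(c'))\big),\qquad W(z)=\sum_c\phi_c(z).$$
At most one $\phi_c(z)$ is positive, so $W\le1$. Let $\xi(z)$ be that $c$, and set $\xi(z)=1$ if there is none.

Write $\xi_t$ and $\omega_t$ for $\xi(z_0)$ and $W(z_0)$ at time $t$. The vector $z_k$ at time $t+k$ equals $z_0$ at time $t$, so the industry state remembers these numbers for $L+1$ periods.

**Lemma 4.1.** *For $t\ge1$, $c\in\mathbb F$ and any initial configuration,*
$$\Pr(\omega_t>0,\ \xi_t=c\mid\mathcal F_{t-1})\le1/p.$$
*In stationarity, $\Pr(\xi_t=0)=\Pr(\omega_t>0)/p$ and $\Pr(\omega_t<1)\le2p^{-3}$ for all $t\ge0$.*

*Proof.* The first two claims follow from symmetry under permutations of $\mathbb F$.

For $c\ne c'$, the quantity $m(z_0(c)-z_0(c'))$ is a sum of $m$ i.i.d. centered variables whose variance and third absolute moment both equal $2\theta$. By the Berry–Esseen inequality, its absolute value is below $\sqrt m/p^6$ with probability at most
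$$\frac{1}{p^6\sqrt{2\theta}}+\frac{2}{\sqrt{2\theta m}}\le3p^{-5}.$$
If this happens for none of the fewer than $p^2/2$ pairs, then $\omega_t=1$. ∎

### 4.2 Positions and Rewards

Let $P$ be a polynomial over $\mathbb F$ in $L$ variables, of degree at most $2$ in each. Define its partial sums
$$P_j(r_1,\dots,r_j)=\sum_{b\in\{0,1\}^{L-j}}P(r_1,\dots,r_j,b).$$
Thus $P_L=P$, $P_0$ is a constant, and $P_{j-1}(r)=P_j(r,0)+P_j(r,1)$. For $i=0,1$, the family $\mathcal G_i$ will contain one game for each $P$ with $P_0=i$.

The positions are *home* and the triples $(j,c,q)$, where $1\le j\le L+1$, $c\in\mathbb F$, and $q$ is a univariate polynomial over $\mathbb F$ of degree at most $2$. Put $\sigma(q)=q(0)+q(1)$. The allowed *moves* are:

- from any position, including home, to home;
- from home to $(1,c,q)$, if $\sigma(q)=1$;
- from $(j,c,q)$ to $(j+1,c',q')$, if $j\le L$ and $\sigma(q')=q(c')$.

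For $y=(j,c,q)$ and $r\in\mathbb F^{j-1}$, define the score
$$\chi(y,r)=\begin{cases}-1&\text{if }j\ge2\text{ and }c\ne r_{j-1},\\ +1&\text{if }j=L+1,\ c=r_L\text{ and }\sigma(q)=P(r),\\ 0&\text{otherwise.}\end{cases}$$
The reward $\rho$ is zero at home. At $y=(j,c,q)$ it is
$$(4.1)\qquad\rho(y,f)=-\frac2p+\Omega_j(f)\,\chi\big(y,(\xi(z_{j-1}),\dots,\xi(z_1))\big),$$
where
$$\Omega_j(f)=\phi_0(z_j)\prod_{k=1}^{j-1}W(z_k).$$
We call $2/p$ the *fee*. We call the second term of (4.1) a *prize* when it is positive and a *penalty* when it is negative.

That term equals $\sum_r\chi(y,r)\,\phi_0(z_j)\prod_{i<j}\phi_{r_i}(z_{j-i})$, so it is smooth. At most one product in the sum is nonzero. The others are nonnegative functions at a zero, so their gradients vanish. Hence
$$(4.2)\qquad-2\le\rho\le\Omega_{L+1}\le1,\qquad|\partial\rho/\partial z_k(c)|\le2p^7\sqrt m.$$

A *path* is a sequence of positions that starts at home, follows allowed moves, and has $y_{t+1}$ measurable with respect to $\mathcal F_t$. Its value is $J(y)=E\sum_t\beta^t\rho(y_t,f_t)$.

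**Lemma 4.2.** *If $P_0=0$, every path has $J(y)\le0$, from any initial configuration. If $P_0=1$, some path has $J(y)\ge(1-\delta/2)H/p$ in stationarity. Moreover, $1/(2p)\le E[\Omega_{L+1}(f_t)]\le1/p$ in stationarity.*

*Proof.* A *run* started at $t$ is an excursion from home with $y_{t+j}=(j,c_j,q_j)$ for $j=1,2,\dots$. Put $r_i=\xi_{t+i}$. In period $t+j$, the score is computed from $(r_1,\dots,r_{j-1})$ and has weight
$$\Omega_j(f_{t+j})=\mathbf 1\{\xi_t=0\}\,\omega_t\cdots\omega_{t+j-1}.$$
This weight is nonincreasing in $j$.

Suppose $P_0=0$. For $j\le L$, call period $t+j$ of the run *lucky* if $\omega_{t+j}>0$ and the polynomials $q_j$ and $P_j(r_1,\dots,r_{j-1},\cdot)$ are distinct but agree at $r_j$. Both polynomials are determined one period earlier, and distinct polynomials of degree at most two agree in at most two points. By Lemma 4.1, a period spent away from home is lucky with conditional probability at most $2/p$. The expected discounted number of lucky periods is therefore at most the expected discounted fees.

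Consider a run that ends with a prize. If $c_j\ne r_{j-1}$ for some $j\ge2$, the run has already paid a penalty at least as large as the prize. Otherwise $\sigma(q_{j+1})=q_j(r_j)$ for every $j\le L$. The equation
$$\sigma(q_j)=P_{j-1}(r_1,\dots,r_{j-1})$$
is false for $j=1$ and true for $j=L+1$. Take $j$ such that it is false for $j$ and true for $j+1$. Then $q_j$ differs from $P_j(r_1,\dots,r_{j-1},\cdot)$ but agrees with it at $r_j$. Also $\omega_{t+j}>0$, because the prize is positive. So period $t+j$ is lucky.

Each prize is at most $1$, and is thus covered by an earlier penalty or lucky period of the same run. This proves $J(y)\le0$.

Suppose $P_0=1$. Let the agent start a run whenever it is at home and $\xi_t=0$. It takes $c_j=\xi_{t+j-1}$, takes $q_j=P_j(r_1,\dots,r_{j-1},\cdot)$ for $j\le L$, and takes any $q_{L+1}$ with $\sigma(q_{L+1})=P(r)$. These moves are allowed and never incur a penalty. The agent collects a prize of $1$ at time $t+L+1$ on the event
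$$\{\xi_t=0\}\cap\{\xi_u\ne0\text{ for }\max(0,t-L-1)\le u<t\}\cap\{\omega_t=\dots=\omega_{t+L}=1\}.$$
By Lemma 4.1, this event has probability at least
$$\frac1p-\frac2{p^4}-\frac{L+1}{p^2}-\frac{2(L+1)}{p^3}\ \ge\ \frac1p-\frac{L+2}{p^2}.$$
A run starts at $t$ with probability at most $1/p$ and costs $2(L+1)/p$ in fees. Since $\beta^{L+1}\ge1-(L+1)/H$,
$$J(y)\ge\frac Hp\Big(1-\frac{L+1}H-\frac{3L+4}p\Big)\ge\Big(1-\frac\delta2\Big)\frac Hp.$$
The same event gives $E[\Omega_{L+1}]\ge1/(2p)$. Finally, $E[\Omega_{L+1}]\le\Pr(\xi_t=0)\le1/p$. ∎

### 4.3 Investment and Profits

We now realize the track and the moves with one integer state and one monotone investment technology.

Give the point $(k,c)$ *stage* $k$ and *digit* $c$. Give the idle point stage $0$ and digit $p$, and the hub stage $-1$ and digit $0$. A *block* is a pair consisting of a stage and a position. Number the blocks $i=1,\dots,R$, where $R=O(p^6)$, and put $a_i=i+2Ri^2$. This is a standard Sidon sequence: $a_i+a_{i'}$ determines $i+i'$ and $i^2+i'^2$, and hence the unordered pair $\{i,i'\}$.

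Encode a track point $e$ and a position $y$, with block $i$, by
$$x(e,y)=6p\,a_i+2\,\operatorname{digit}(e).$$
Call these states *regular* and all others *irregular*. Regular states are positive and even. Let $M$ be the largest regular state plus one, so that $M=O(p^{19})$.

For each track point $e$ and each allowed move $y\to y'$, introduce a *project* with increment $x(e',y')-x(e,y)$, where $e'$ is the successor of $e$ under the shock. Identify projects that have the same increment as a function of the shock. Add three projects with increments $1$, $-1$ and $-M$. The *price* of a project is $M$ plus its mean increment. Let $w(\mu,\zeta)$ be the increment of the most expensive project whose price is at most $\mu$.

**Lemma 4.3.** *The function $w$ is nondecreasing in $\mu$. From $x(e,y)$, each project either leads surely to an irregular state, or leads surely to $x(e',y')$ for one allowed move $y\to y'$. Every allowed move is available.*

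*Proof.* A project designed to lead from block $i$ to block $i'$ has increment $6p(a_{i'}-a_i)+2v$ with $|v|\le p$. Here $i\ne i'$, since the stage always changes. The differences $a_{i'}-a_i$ are nonzero and distinct for distinct ordered pairs. Each pair that occurs has either one project or several deterministic ones. The increments of distinct projects therefore lie in disjoint intervals, which gives monotonicity.

Suppose that this project is used at a regular state in block $l$ and reaches a regular state in block $l'$. The digit terms account for a discrepancy of at most $4p<6p$, so $a_l+a_{i'}=a_i+a_{l'}$. Hence $l=i$ and $l'=i'$.

Within block $i$ there are three unintended uses. The idle point can use the project for advancing to stage $1$. A point $(0,c)$ can use the idle point's project. A point $(L+1,c)$ can use the project for a different $c$. Each produces a digit that does not exist in the target block.

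Finally, the three extra projects lead from a regular state to an odd state or to $0$, and truncation always ends at an irregular state. ∎

Set
$$\kappa=\frac{1-\beta}\beta,\qquad\Gamma=\frac1{2H},\qquad\Lambda=\frac\Gamma{4H},\qquad\eta=\frac\Lambda{4p^7\sqrt m}.$$
For any distribution $f$, let $I(f)$ be its mass on irregular states, and let $z_k(c)$ be its mass on regular states with track point $(k,c)$. Define
$$h(x,f)=\Lambda H\,I(f)+\begin{cases}\eta\,\rho(y,f)&\text{if }x=x(e,y),\\-\Gamma&\text{if }x\text{ is irregular,}\end{cases}$$
$$(4.3)\qquad\pi(x,f)=2+\frac M\beta\mathbf 1\{x>0\}+\kappa x+h(x,f).$$
The term in $I(f)$ compensates an agent when its rivals leave the track and corrupt the stored numbers. It is needed for Theorem 3.3, where rivals could otherwise deter a deviation by threatening to do so.

The other terms of (4.3) offset the cost of investment, as in potential-based reward shaping [16]. Write $w_t$ for the realized increment and put
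$$\ell_t=(\mu_t-\text{price of the project used})+M\mathbf 1\{x_{t+1}=0\}-(x_{t+1}-x_t-w_t).$$
Truncation raises the state only when $x_{t+1}=0$, and then by at most $M$, so $\ell_t\ge0$. Also $\ell_t=0$ if the agent pays the exact price and reaches a positive state without truncation.

The price equals $M+E[w_t|\mathcal F_t]$, and $\sum_t\beta^t(x_{t+1}-x_t)=\kappa\sum_t\beta^tx_t-x_0/\beta$. Substituting gives
$$(4.4)\qquad E\sum_t\beta^t\big(\pi(x_t,f_t)-\mu_t\big)=C(x_0)+E\sum_t\beta^t\big(h(x_t,f_t)-\ell_t\big),$$
where $C(x_0)$ does not depend on any strategy. In these games we measure all values net of $C(x_0)$.

## 5 Proofs of the Lower Bounds

In this section $L$ is the largest even integer not exceeding $\delta H/8$.

*Proof of Theorem 3.1.* The part of $h$ that depends on $x$ lies in $[-\Gamma,\eta]$, an interval shorter than $\kappa$. Together with (4.2), this gives property 1.

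For property 2, fix any conjectured distribution $f$ and drop the constant $\Lambda HI(f)$. An optimal stationary strategy exists, because only finitely many investments are undominated and their rewards in (4.4) are bounded.

The value at an irregular state is at most $-\Gamma+\eta H<0$, whereas staying home yields $0$. So an optimal strategy never leaves the regular states. From an irregular state, walking by steps of $\pm1$ to a regular state and then going home yields more than $-\Gamma H$. So an optimal strategy reaches the regular states with positive probability, and every invariant distribution is supported on them.

In an OE, the track point therefore has its stationary law. Each vector $z_k$ is then constant and every $\Omega_j$ vanishes, so $\rho=-2/p$ away from home. At each regular state, the unique optimal choice is to move home at the exact price. This determines $\tilde f$, and $\tilde\mu$ on the regular states. Conversely, any optimal strategy against this $\tilde f$ forms an OE with it. Since $\pi(\cdot,\tilde f)$ does not depend on $P$, one $\tilde\mu$ serves the whole family.

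For property 3, the second term of (2.1) is zero because all agents are at home. The difference $\pi(x,f_0)-\pi(x,\tilde f)$ is at most $\eta\Omega_{L+1}(f_0)$. Equality holds at a position $(L+1,c,q)$ with score $1$, and such a position always exists. Lemma 4.2 gives
$$(5.1)\qquad\frac{\eta H}{2p}\le B=\eta H\,E[\Omega_{L+1}]\le\frac{\eta H}p.$$
The stated estimates follow from $p\le4H$.

For property 4, rivals who use $\tilde\mu$ stay on the track whatever the deviator does. By the comparison above, a best response stays regular. Its gain is therefore $\eta$ times the best value of a path. Lemma 4.2 and (5.1) complete the proof. ∎

The next lemma is the polynomial summation bound of [12, 13]. We include its short proof, which works for every $L$.

**Lemma 5.1.** *Consider a randomized algorithm that evaluates $P$ at fewer than $2^L$ points. Its output has the same law when $P$ is uniform subject to $P_0=0$ as when $P$ is uniform subject to $P_0=1$.*

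*Proof.* Fix the algorithm's randomness and a possible transcript of queries and answers. The multilinear polynomials form a space of dimension $2^L$, so some nonzero multilinear $\psi$ vanishes at all queried points. Choose $b\in\{0,1\}^L$ with $\psi(b)\ne0$, and put
$$P^*(r)=\frac{\psi(r)}{\psi(b)}\prod_{i:b_i=1}r_i\prod_{i:b_i=0}(1-r_i).$$
This polynomial has degree at most two in each variable, vanishes at the queried points, and sums to $1$ over $\{0,1\}^L$. Among the polynomials that produce the transcript, adding $P^*$ is a bijection from those with sum $0$ to those with sum $1$. The two full classes also have equal size, so the transcript has the same probability under both laws. ∎

By (4.1), any evaluation of $\pi$ can be answered with at most one evaluation of $P$.

*Proof of Theorem 3.2.* For large $H$ we have $2^{\delta H/10}<2^L$. In every game of $\mathcal G_1$, the procedure outputs $U\ge(1-\delta)B$ with probability at least $1-\alpha$. By Lemma 5.1, the same holds on average over $\mathcal G_0$, and hence in some game of $\mathcal G_0$. ∎

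For Theorem 3.3 we must allow for strategies that leave the track, either on their own or in response to a deviation.

*Proof of Theorem 3.3.* Fix a game and a seed. Give each agent a *shadow* that starts at its initial track point and follows the track under that agent's shocks. By Lemma 4.3, an agent and its shadow have the same track point until the agent first becomes irregular. Let $\hat f_t$ be the configuration of the rivals' shadows. Lemma 4.2 applies to $\hat f_t$, and in this proof $J$ refers to that process.

The fraction of rivals that have been irregular by time $t$ is at most $\sum_{u\le t}I(f_u)$. The arrays $z$ of $f_t$ and $\hat f_t$ differ in $\ell_1$ norm by at most twice this amount. By (4.2), the partial derivatives of $\eta\rho$ are at most $\Lambda/2$ in absolute value. Hence, for any sequence of positions,
$$(5.2)\qquad\sum_t\beta^t\eta\,\big|\rho(y_t,f_t)-\rho(y_t,\hat f_t)\big|\le\Lambda H\sum_t\beta^tI(f_t).$$

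*The value of deviating.* In a game of $\mathcal G_1$, let the agent follow the path of Lemma 4.2, computed from the shadows. The term $\Lambda HI(f_t)$ in its profit covers the loss in (5.2), however the rivals react. Its expected value is at least $(1-\delta/2)\eta H/p$.

*The value of conforming.* Now let everyone use $\mu$, in any game of the family. Let $\tau$ be the first time the agent is irregular. By exchangeability,
$$G:=E\sum_t\beta^t\mathbf 1\{x_t\text{ is irregular}\}=E\sum_t\beta^tI(f_t),$$
and clearly $E[\beta^\tau]\le G$. The rewards $\eta\rho$ collected from $\tau$ onward total at most $\eta H\beta^\tau$. By (4.4) and (5.2), the agent's expected value is at most
$$\eta\,E\sum_{t<\tau}\beta^t\rho(y_t,\hat f_t)+(2\Lambda H+\eta H-\Gamma)G.$$
The last term is nonpositive.

Let $T=\lceil H\ln(4/\delta)\rceil$. Let $\bar y_t=y_t$ for $t<\min(\tau,T)$, and let $\bar y_t$ be home afterwards. This is a path, because Lemma 4.3 makes the event $\{\tau=t+1\}$ measurable with respect to $\mathcal F_t$. Since $\rho\le\Omega_{L+1}$, periods $t\ge T$ contribute at most $\eta\beta^TH/p\le(\delta/4)\eta H/p$. In $\mathcal G_1$ we thus have
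$$(5.3)\qquad\operatorname{err}(\mu)\ge\Big(1-\frac{3\delta}4\Big)\frac{\eta H}p-\eta J(\bar y).$$

*Comparing the two classes.* The random variable $\sum_{t<T}\beta^t\rho(\bar y_t,\hat f_t)$ can be generated by drawing the seed and simulating the whole industry for $T$ periods. In period $t$ all states are below $M(t+1)$. Agents at the same state face the same distribution of rivals, so they make the same decision. The simulation therefore needs at most
$$MT^2\,2^{\delta H/10}+T$$
values of $P$, regardless of $m$. For large $H$ this is less than $2^L$.

In every game of $\mathcal G_0$, Lemma 4.2 gives $J(\bar y)\le0$ for every seed. By Lemma 5.1, the average of $J(\bar y)$ over seeds and over $\mathcal G_1$ is also nonpositive. Choose a game of $\mathcal G_1$ whose average over seeds is nonpositive, and apply (5.3) and (5.1). ∎

The obstacle is computational, since each game has a strategy with zero error. Let every agent choose its moves optimally given the rivals' track points. All agents then stay regular, and no agent's position affects another's profit.

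The proofs also work with any smaller $\eta>0$, at the cost of the lower estimate on $B$ in property 3. The ratios in Theorems 3.2 and 3.3 therefore persist if any fixed number of derivatives of $\pi$ in $f$ must be bounded uniformly in $m$.

## 6 Error Bounds at Every State

Theorem 3.2 rules out any tractable bound that is always within a finite factor of $\operatorname{err}(\tilde\mu)$. In this section we consider the larger quantity
$$D=E\Big[\max_x\Delta(x,f_0|\tilde\mu)\Big],$$
which also counts individual states that the OE never visits. We assume that $N<\infty$. The procedure is given a number $\lambda>0$ such that $\max_x|\pi(x,f_0)-\pi(x,\tilde f)|\le\lambda$ almost surely.

**Theorem 6.1.**

*(a) There is an absolute constant $C$ with the following property. For every $\epsilon\in(0,1]$ and every integer $1\le k\le H$, some procedure of cost $(2NH/\epsilon)^{Ck}$ outputs $U$ such that, in every such game, with probability at least $0.9$,*
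$$D\le U\le\frac{2H}k(D+\epsilon\lambda).$$

*(b) Let $H$ be sufficiently large, $m\ge(4H)^{12}$ and $16\le Q\le2^{H/20}$. There is a family of games with $N=O((\log Q)^{19})$ on which no procedure of cost $Q$ guarantees, with probability at least $0.9$,*
$$D\le U\le\frac H{700\log_2Q}(D+\lambda).$$

In its range, part (a) attains the factor $O(H\log(2NH/\epsilon)/\log Q)$ at cost $Q$. Part (b) shows that only the logarithm in the numerator could be saved. In particular, at polynomial cost the best factor lies between orders $H/\log H$ and $H$. The procedure in (a) combines a Bellman residual with the sparse sampling method of [8].

*Proof.* (a) Let $\mathcal T$ be the deviator's Bellman operator and $V^*$ its fixed point. Put $v_0=V(\cdot,\cdot|\tilde\mu,\tilde\mu)$ and $v_j=\mathcal T^jv_0$. Then
$$\tilde V-\lambda H\le v_0\le v_j\le V^*\le\tilde V+\lambda H.$$

The rivals' process is stationary and is unaffected by the deviator. Hence $\mathcal T$ contracts the norm $\|v\|=E\max_x|v(x,f_0)|$ by the factor $\beta$. Writing $A=\|v_k-v_0\|$, we get $A\le D\le A+\beta^kD$. Since $1-\beta^k\ge k/(2H)$,
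$$A\le D\le(2H/k)A.$$
It suffices to find an estimate $\hat A$ that is within $\epsilon\lambda/2$ of $A$ with probability $0.9$, and to output $U=(2H/k)(\hat A+\epsilon\lambda/2)$.

First evaluate $\pi(\cdot,\tilde f)$ and compute $\tilde V$. If $\tau$ is an independent time with $\Pr(\tau=t)=(1-\beta)\beta^t$, then under $\tilde\mu$
$$v_0(x,f)=\tilde V(x)+H\,E\big[\pi(x_\tau,f_\tau)-\pi(x_\tau,\tilde f)\mid x_0=x,\ f_0=f\big].$$
Averaging $K$ samples for each $x$ estimates the vector $v_0(\cdot,f)$ with expected maximum error at most $\gamma=(N+1)\lambda H/\sqrt K$.

To estimate $v_j(\cdot,f)$, draw $K$ successors $f'$ of $f$ and estimate each $v_{j-1}(\cdot,f')$ recursively. Use their average in place of $E[v_{j-1}(\cdot,f')|f]$ in $\mathcal T$. This is possible because the agent's own transition is independent of $f'$. Each level adds at most $\gamma$ to the expected maximum error.

Finally, let $\hat A$ be the average of the estimates of $\max_x(v_k-v_0)(x,f)$ over $K$ stationary draws of $f$. Then $E|\hat A-A|\le(k+3)\gamma$. By Markov's inequality it is enough to take
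$$K=\big\lceil(20(k+3)(N+1)H/\epsilon)^2\big\rceil.$$
The number of evaluations is $O(NK^{k+2})$, which has the stated form.

(b) Use Section 4 with $\delta=1/2$, $N=M$, and $L$ the smallest even integer greater than $\log_2Q$. Then $L\le H/16$ for large $H$, and $p\le64L\le128\log_2Q$. We may take $\lambda=\eta$. In $\mathcal G_1$, Lemma 4.2 gives
$$D\ge\frac{3\eta H}{4p}\ge\frac{\eta H}{171\log_2Q}.$$

We claim that $D\le3\eta$ in $\mathcal G_0$. From a regular state, a best response stays regular. It earns at most one prize before it is first at home, and by Lemma 4.2 it earns at most zero in expectation afterwards. So $V^*\le\eta$. At such a state $\tilde V\in\{0,-2\eta/p\}$, and $\tilde\mu$ moves home at once. Hence
$$V^*\le\tilde V+2\eta,\qquad v_0\ge\tilde V-\eta.$$
From an irregular state, rewards coincide with those of the oblivious problem until the first regular state is reached. Stopping at that time extends both inequalities to all states, which proves the claim.

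A procedure with the stated guarantee would thus output $U\le\eta H/(175\log_2Q)$ with probability at least $0.9$ throughout $\mathcal G_0$. It would output a larger value with probability at least $0.9$ throughout $\mathcal G_1$. Since $Q<2^L$, this contradicts Lemma 5.1. ∎

## 7 Conclusions and Future Research

We asked how much more simulation can deliver than oblivious equilibrium and the bound of [1]. Over light-tailed games with long horizons and many agents, no procedure of subexponential cost can guarantee to reduce either the bound or the error by a fixed percentage. For the error at the worst individual state, the attainable overestimation factor falls only with the logarithm of the simulation effort.

These are worst-case statements about methods that learn the profit function by evaluating it. Our technology is a step function with many possible increments, and our profits do not come from a demand system. The games need not satisfy the additional economic assumptions of [2, 3]. Sharper bounds thus remain possible in particular industries, but a guarantee of improvement has to use structure beyond monotonicity in the agent's own state, smoothness of profits, and light tails.

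A natural candidate for such structure is the quality ladder, where states change by one step at a time. There the rivals' stationary dynamics are reversible, and the directed track that we used to store random numbers is unavailable. Whether the error can then be estimated within a constant factor at polynomial cost remains open.
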